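# Sharp rates for maximum likelihood after screening in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract** Two-step estimators of a Gaussian graphical model first discard entries of the concentration matrix and then fit the likelihood on what remains, in the expectation that fewer parameters give better accuracy. We determine the worst-case error of the likelihood fit when the screening is perfect. For $p$ variables, bounded eigenvalues, degrees at most $d\ge p^{\alpha}$ and $n\gtrsim\sqrt{dp}$ observations, it is of exact order $\sqrt{d/n}+d\sqrt p/n+d^2p/n^2$ in the operator norm and $\sqrt{dp/n}+d^2p/n^2$ in the Frobenius norm. In particular, screening can be harmful even when $p/n\to0$. For $p\log p\ll n\ll p^{3/2}$, there are models in which the inverse sample covariance matrix is consistent and thresholding it recovers the graph exactly, yet the error of the refitted estimate diverges. For $n\ll p^{4/3}$, refitting also inflates the Frobenius error by a diverging factor. Both exponents are sharp.

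**Keywords** covariance selection, graphical model, maximum likelihood, oracle estimator, two-step method

**MSC(2020)** 62H22, 62H12, 62F12

## 1 Introduction

The zeros of a Gaussian concentration matrix encode conditional independence. Once they are specified, the standard estimate of the other entries is Dempster's maximum likelihood estimate (MLE) [6]. It is the output of the Gelato method [20], and it supplies the weights in the two-step method of Yang and Zhu [19]. Computed on the true graph, it is the oracle estimate that nonconvex penalties are designed to reproduce [7, 11]. The premise of [19] is that screening reduces the parameter space, and that the likelihood then becomes more accurate. Testing this premise requires knowing how accurate the MLE is on a correct graph.

Most existing guarantees are of two kinds. The first kind counts parameters. With $p$ nodes and degrees of order $d$, there are about $dp$ of them. The general theory of exponential families [13] asks for $n\gg dp$ for consistency and $n\gg d^2p^2$ for asymptotic normality, and the Frobenius norm analyses in [8, 15, 20] also need more observations than parameters. The second kind allows smaller samples, but depends on the $\ell_\infty$ operator norms of the covariance matrix and of the inverse Fisher information [14, 19]. Eigenvalue conditions do not keep these norms bounded. Other work treats fixed dimension [17], decomposable graphs [18], existence of the MLE [3], and columnwise alternatives to it [9].

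In this paper, we give matching upper and lower bounds under eigenvalue conditions alone. The table shows the sample size required for each property to hold over all graphs of degree at most $d$. Here $d$ grows at least as a fixed power of $p$, and $d\ge p^{1/3}$ in the first row.

| Property of the MLE | Sufficient by parameter counting | Necessary and sufficient | Case $d=p$ |
|---|---|---|---|
| Frobenius rate $\sqrt{dp/n}$ | $n\gg dp$ | $n\gtrsim dp^{1/3}$ | $n\gtrsim p^{4/3}$ |
| Entrywise or operator norm consistency | $n\gg dp$ | $n\gg d\sqrt p$ | $n\gg p^{3/2}$ |
| Asymptotic normality of an entry | $n\gg d^2p^2$ | $n\gg d^2p$ | $n\gg p^{3}$ |

Without screening, the MLE is the inverse sample covariance matrix, which is consistent as soon as $n\gg p$. The last column therefore shows that imposing correct zeros can destroy consistency. The failure occurs on a ball of fixed radius in the parameter space, and it persists when every edge is detectable.

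The upper bound combines the orthogonality relation of exponential families [5] with the decoupling used for masked covariance matrices [10]. The lower bound starts from a bias of Neyman–Scott type [12] and from the fact that deleting entries of an $m\times m$ matrix can enlarge its norm by a factor of order $\sqrt m$ [2]. We construct graphs whose likelihood equations perform such deletions repeatedly, and so collect many small biases in one place.

Section 2 defines the estimate and Section 3 states the results. Section 4 constructs the graphs, and Section 5 is a summary. The proofs are collected in Appendix A.

## 2 The likelihood step of a two-step method

We observe $n$ independent copies of $X\sim\mathcal N_p(0,\Sigma)$, where $p\ge2$. Write $\Theta=(\theta_{jj'})=\Sigma^{-1}$, and let $\hat\Sigma$ be the sample second moment matrix. We use $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle M,M'\rangle=\operatorname{tr}(M^{\rm T}M')$.

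For a graph $G$ on $\{1,\dots,p\}$, let $\mathcal S_G$ be the space of symmetric matrices supported on the diagonal and the edges of $G$. Let $\mathcal P$ be the map that sets all other entries to zero. We consider the following procedure.

**Step 1** (Screening). Obtain a graph $G$ such that $\Theta\in\mathcal S_G$.

**Step 2** (Estimation). Compute
$$\hat\Theta=\arg\min_{\Omega\in\mathcal S_G,\ \Omega\succ0}\{\operatorname{tr}(\Omega\hat\Sigma)-\log\det\Omega\}.\tag{2.1}$$

We treat $G$ as fixed. This covers a known graph, a graph screened on separate data, and a first step that returns the true graph with probability tending to one. In [19], (2.1) is the pilot estimate $\widetilde\Theta$, and it is the final estimate when $\lambda_2=0$.

Define the operator $\Gamma(M)=\mathcal P(\Sigma M\Sigma)$ on $\mathcal S_G$, and write
$$\hat\Theta-\Theta=L+R,\qquad L=-\Gamma^{-1}\mathcal P(\hat\Sigma-\Sigma).\tag{2.2}$$
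The linear term $L$ has mean zero and covariance operator $2\Gamma^{-1}/n$, which is the Cramér–Rao bound. This bound can only decrease when true zeros are removed from $G$, and that is the classical argument for screening. What has to be determined is the size of the remainder $R$.

## 3 Theoretical results

Fix $\kappa>1$ and $\alpha\in(0,1]$. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\alpha$ and may change from one occurrence to the next. We use three conditions.

(C.1) The eigenvalues of $\Theta$ lie in $[1/\kappa,\kappa]$.

(C.2) $\Theta\in\mathcal S_G$, and all degrees of $G$ are at most $d$, where $d\ge1$.

(C.3) $p^{\alpha}\le d\le p$, and both $p$ and $n/d$ exceed a sufficiently large constant.

Condition (C.3) is needed only for the lower bounds. Put
$$\delta=\frac{d+\log p}{n},\qquad \xi=\delta\sqrt p .$$

**Theorem 3.1.** *Suppose* (C.1) *and* (C.2) *hold and $\delta\le c$. With probability at least $1-1/p$, the MLE exists and*
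$$\|L\|\le C\sqrt\delta,\qquad \|R\|_F\le C(\xi+\xi^2),\qquad \operatorname{tr}(\Sigma\hat\Theta+\Theta\hat\Theta^{-1})-2p\le C\delta p .$$

The theorem does not require $\xi$ to be small. Its last inequality says that the symmetrized Kullback–Leibler loss is always $O(\delta p)$. The next result shows that both terms in the bound on $R$ do occur.

**Theorem 3.2.** *Suppose* (C.3) *holds. For each of* (a) *and* (b) *there are a graph $G$ and a matrix $\Theta_0\in\mathcal S_G$ with the following property. Every $\Theta$ in the ball $\{\Theta\in\mathcal S_G:\|\Theta-\Theta_0\|\le c\}$ satisfies* (C.1) *and* (C.2)*, and under every such $\Theta$ the statement holds with probability at least $1-Cd^{-2/3}$.*

(a) *For a fixed edge $e$ and a fixed sign $\varsigma\in\{-1,1\}$, we have $\varsigma R_e\ge c\min(\xi,1)$.*

(b) *With $\xi_*=\min(\xi,\sqrt d)$, we have $\|R\|\ge c\,\xi_*(1+\xi_*)$ and $\|R\|_F\ge c\,\xi(1+\xi_*)$.*

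*Each of the two balls contains a matrix with $|\theta_{jj'}|\ge c/\sqrt d$ on every edge of $G$.*

For the matrices in the last sentence, $G$ is exactly the true graph. Under (C.1), no larger order of minimum edge strength is possible at a node of degree $d$.

Call $(G,\Theta)$ a *model* if (C.1) and (C.2) hold and $G$ is exactly the graph of $\Theta$. Let $\mathcal E_{\rm op}$ and $\mathcal E_F$ be the suprema over models of the medians of $\|\hat\Theta-\Theta\|$ and $\|\hat\Theta-\Theta\|_F$. The error is taken to be infinite when the MLE does not exist.

**Theorem 3.3.** *Suppose* (C.3) *holds and $n\ge C\sqrt{dp}$. Then*
$$\mathcal E_{\rm op}\asymp\sqrt{\frac dn}+\frac{d\sqrt p}{n}+\frac{d^2p}{n^2},\qquad \mathcal E_F\asymp\sqrt{\frac{dp}{n}}+\frac{d^2p}{n^2}.$$

Taking $d=p$ gives the worst-case error over all graphs, for every $n\ge Cp$.

**Corollary 3.4.** *Let $p\to\infty$ along a sequence satisfying* (C.3).

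(i) *The MLE is consistent in operator norm for every sequence of models if and only if $n/(d\sqrt p)\to\infty$. The same holds for entrywise consistency.*

(ii) *The ratio $(\hat\theta_e-\theta_e)/\sqrt{\operatorname{Var}L_e}$ tends to $\mathcal N(0,1)$ for every sequence of models and edges if and only if $n/(d^2p)\to\infty$.*

(iii) *If $d\ge p^{1/3}$, then $\mathcal E_F=O(\sqrt{dp/n})$ if and only if $dp^{1/3}=O(n)$.*

We next compare the two-step procedure with no screening at all.

**Corollary 3.5.** *Let $p\log p\ll n\ll p^{3/2}$. There is a sequence of models for which the following hold with probability tending to one. Thresholding $\hat\Sigma^{-1}$ at $C\sqrt{\log p/n}$ recovers the true graph, and the MLE refitted on that graph satisfies*
$$\|\hat\Theta-\Theta\|\ge \frac{cp^3}{n^2}\to\infty,\qquad\text{whereas}\qquad\|\hat\Sigma^{-1}-\Theta\|\le C\sqrt{\frac pn}\to0 .$$
*Moreover,*
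$$\|\hat\Theta-\Theta\|_F\ge c\Big(\frac{p^{4/3}}n\Big)^{3/2}\|\hat\Sigma^{-1}-\Theta\|_F .$$

The loss in Frobenius norm has a simple remedy when $\kappa$ is known.

**Proposition 3.6.** *Let $\check\Theta$ solve* (2.1) *under the additional constraint $\Omega\preceq2\kappa I$. Under the conditions of Theorem* 3.1*, with probability at least $1-1/p$,*
$$\|\check\Theta-\Theta-L\|_F\le C\sqrt\delta\,\|L\|_F.$$

With this cap, the classical gain from screening is realized in Frobenius norm as soon as $n\gg d+\log p$.

## 4 Graphs on which refitting fails

### 4.1 Regular masks

We use the following known fact. For every even $m\ge 2$ and every integer $1\le r\le m/2$, there is a simple $r$-regular graph on $m$ vertices whose adjacency matrix $H$ satisfies
$$\|U\|\le C_0,\qquad\text{where }U=\frac{H-rvv^{\rm T}}{\sqrt r},\quad v=m^{-1/2}(1,\dots,1)^{\rm T},$$
and $C_0$ is an absolute constant. A uniformly random regular graph has this property with high probability, by [4] for $r\le m^{2/3}$ and by [16] for larger $r$. For bounded $m$ the claim is trivial. Directly from the definition,
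$$U_{ii'}=\frac{1-r/m}{\sqrt r}\ \text{ if }H_{ii'}=1,\qquad (HU)_{ii}=\sqrt r\,(1-r/m),\qquad v^{\rm T}Hv=r.\tag{4.1}$$

### 4.2 The construction

Fix an integer $k\ge1$, even integers $m\ge4$ and $2\le b\le m$, and an integer $1\le r\le m/2$. Put $(m_1,r_1)=(m,r)$ and $(m_t,r_t)=(b,b/2)$ for $2\le t\le k$. Let $H_t,U_t,v_t$ be the objects of Subsection 4.1 for $(m_t,r_t)$.

**Nodes.** Let $\mathcal I_0$ consist of one label, and let $\mathcal I_t=\mathcal I_{t-1}\times\{1,\dots,m_t\}$. Write $N_t=|\mathcal I_t|$ and $N=N_k=mb^{k-1}$.

There are layers $0,1,\dots,3k$. Stage $0$ is layer $0$, and stage $t\ge1$ consists of layers $3t-2$, $3t-1$ and $3t$. Each layer of stage $t$ has a *left* node and a *right* node for every label in $\mathcal I_t$. The exception is layer $3k$, where the two nodes with the same label are identified. Write $h=3k-1$ for the last layer with two sides. Finally, add $N$ *auxiliary* nodes. The total number of nodes is at most $16N$.

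**The concentration matrix.** Put $B_0=1$, and for $1\le t\le k$ define:

| $\ell$ | $P_\ell$ | $Q_\ell$ | $B_\ell$ | $a_\ell$ |
|---|---|---|---|---|
| $3t-2$ | $I\otimes v_t$ | $I\otimes v_t$ | $(I\otimes H_t)/\sqrt{N_tr_t}$ | $\sqrt{r_t/m_t}$ |
| $3t-1$ | $I$ | $I\otimes U_t$ | $I/\sqrt{N_t}$ | $1-r_t/m_t$ |
| $3t$ | $I$ | $I$ | $I/\sqrt{N_t}$ | $1$ |

An identity matrix has order $N_{t-1}$ inside a Kronecker product and order $N_t$ otherwise.

Let $W$ be the symmetric matrix whose block with rows in layer $\ell$ and columns in layer $\ell-1$ is $P_\ell$ between left nodes and $Q_\ell$ between right nodes. Apart from these blocks and their transposes, $W$ is zero. It is block tridiagonal, so $\|W\|$ is bounded by an absolute constant. Set
$$\Theta_0=I+\varepsilon W,$$
where $\varepsilon>0$ is a small constant depending only on $\kappa$. In particular, we require $\varepsilon\|W\|\le(1-1/\kappa)/2$.

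**The graphs.** For $1\le t\le k$ and $w\in\mathcal I_{t-1}$, the *bag* of $w$ consists of the nodes of stage $t-1$ with label $w$ and the nodes of stage $t$ with labels in $\{w\}\times\{1,\dots,m_t\}$. For $1\le\ell\le h$, a left node and a right node of layer $\ell$ form a *deleted pair* if the corresponding entry of $B_\ell$ is nonzero.

The graph $G^-$ joins any two nodes that share a bag, unless they form a deleted pair. In particular, the two nodes of layer $0$ form an edge, which we call $e$.

To obtain $G^+$, split $\mathcal I_k$ into $N/m$ groups of $m$ labels, and give each group its own $m$ auxiliary nodes. Add to $G^-$ all edges between these auxiliary nodes and the $2m$ nodes of layer $h$ whose labels lie in the group.

Each node belongs to at most two bags, each of size at most $6m+6$. Hence both graphs have degrees at most $16m$. Also $\Theta_0\in\mathcal S_{G^-}\subset\mathcal S_{G^+}$.

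### 4.3 Behaviour of the estimate

The mechanism is as follows. The auxiliary nodes act as nuisance regressors and create a bias of order $m/n$ at each of the $N$ deleted pairs of layer $h$. The likelihood equations pass this pattern toward layer $0$. At each stage its rank drops by a factor $m_t$, while its Frobenius norm, of order $m\sqrt N/n$, drops only by a constant factor if $r_t=m_t/2$. When the pattern is too large to be compatible with a positive definite fitted covariance matrix, that matrix becomes nearly singular. A sparser mask in the first stage magnifies the resulting eigenvalue of $\hat\Theta$.

**Proposition 4.1.** *Let $\xi_0=m\sqrt N/n$, and let constants depend on $\kappa$ and $k$ only. Suppose $n\ge Cm$. In each case below there are $r$ and $G\in\{G^-,G^+\}$ such that, under every $\Theta\in\mathcal S_G$ with $\|\Theta-\Theta_0\|\le c$, the conclusion holds with probability at least $1-C/m$.*

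(a) *If $\xi_0\le c$, then $\varsigma R_e\ge c\,\xi_0$ for a fixed sign $\varsigma$.*

(b) *If $C\le\xi_0\le c\sqrt m$, then $\|R\|\ge c\,\xi_0^2$.*

## 5 Summary

The worst-case accuracy of the likelihood step is governed by $d\sqrt p/n$. For sparse graphs this allows far fewer observations than parameters. For dense graphs it can demand far more observations than are needed without screening, so a smaller correct model need not give a better estimate.

The lower bounds are worst-case statements with small constants, and they do not say how often the effect is visible in applications. They require $d$ to grow polynomially with $p$. For $n\ll\sqrt{dp}$ they show that the error diverges, but they do not match the order of the upper bound. We have not analyzed a penalized second step, and the results do not contradict bounds that involve the $\ell_\infty$ norm of the inverse Fisher information.

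## Appendix A

Conditions (C.1) and (C.2) are assumed throughout. The operator $\Gamma$ is then self-adjoint on $\mathcal S_G$ with spectrum in $[\kappa^{-2},\kappa^2]$. Let $S_j$ consist of $j$ and its neighbours, so that $|S_j|\le 2d$.

We use the following theorem from [1]. If $Z$ is a symmetric $p\times p$ matrix with independent $\mathcal N(0,s_{jj'}^2)$ entries on and above the diagonal, then
$$\mathrm E\|Z\|\le C\Big\{\max_j\Big(\sum_{j'}s_{jj'}^2\Big)^{1/2}+\max_{j,j'}|s_{jj'}|\sqrt{\log p}\Big\}.\tag{A.1}$$

**Lemma A.1.** *If $\delta\le1$, then $\|L\|\le C\sqrt\delta$ with probability at least $1-1/p$.*

*Proof.* Let $\mathbf X$ be the $n\times p$ data matrix and $\mathbf X'$ an independent copy. The matrices $\mathbf Y=(\mathbf X+\mathbf X')/\sqrt2$ and $\mathbf Y'=(\mathbf X-\mathbf X')/\sqrt2$ are again independent copies of $\mathbf X$, and
$$\mathbf X^{\rm T}\mathbf X-\mathbf X'^{\rm T}\mathbf X'=\mathbf Y^{\rm T}\mathbf Y'+\mathbf Y'^{\rm T}\mathbf Y.$$
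Put $q=\max(2,\log p)$ and $L'=n^{-1}\Gamma^{-1}\mathcal P(\mathbf Y^{\rm T}\mathbf Y'+\mathbf Y'^{\rm T}\mathbf Y)$. Jensen's inequality gives $\mathrm E\|L\|^q\le\mathrm E\|L'\|^q$.

Given $\mathbf Y$, the matrix $L'$ is a centred Gaussian element of $\mathcal S_G$. Let $\Lambda=\max_j\|\mathbf Y_{S_j}\|$, where $\mathbf Y_{S_j}$ retains the columns in $S_j$. For $M\in\mathcal S_G$, the $j$th column of $\Gamma^{-1}M$ is supported on $S_j$. Hence
$$\operatorname{Var}(\langle M,L'\rangle\mid\mathbf Y)\le\frac{4\kappa}{n^2}\|\mathbf Y\,(\Gamma^{-1}M)\|_F^2\le\frac{C\Lambda^2}{n^2}\|M\|_F^2 .$$
The conditional covariance of $L'$ is thus dominated by that of $C\Lambda Z/n$, where $Z$ is an independent standard Gaussian element of $\mathcal S_G$. Adding an independent Gaussian term and using Jensen's inequality again gives
$$\mathrm E\|L'\|^q\le(C/n)^q\,\mathrm E\Lambda^q\,\mathrm E\|Z\|^q.$$
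By (A.1) and Gaussian concentration, $(\mathrm E\|Z\|^q)^{1/q}\le C\sqrt{d+\log p}$. The standard bound for Gaussian matrices gives
$$(\mathrm E\Lambda^q)^{1/q}\le Cp^{1/q}(\sqrt n+\sqrt d+\sqrt q)\le C\sqrt n .$$
Markov's inequality completes the proof. □

Define
$$A=-\Sigma^{1/2}L\Sigma^{1/2},\qquad g=\|A^2\|_F,\qquad\Sigma'=\Sigma-\Sigma L\Sigma=\Sigma^{1/2}(I+A)\Sigma^{1/2}.$$
By (2.2), $\mathcal P\Sigma'=\mathcal P\hat\Sigma$. If $\delta\le c$, then on the event of Lemma A.1,
$$\|A\|\le C\sqrt\delta\le1/2,\qquad g\le\|A\|\,\|A\|_F\le C\xi.\tag{A.2}$$

**Lemma A.2.** *Suppose $\|A\|\le1/2$. Then $\hat\Theta$ exists, and $\Xi=\hat\Theta^{-1}-\Sigma'$ is orthogonal to $\mathcal S_G$. Moreover, for every symmetric $V$,*
$$\|R\|_F\le C(g+g^2),\tag{A.3}$$
$$|\langle V,\Xi\rangle|\le C(g\|V\|_F+g^2\|V\|),\tag{A.4}$$
$$|\langle V,R+\Theta\Xi\Theta-L\Sigma L\rangle|\le C(\|A\|\,g\,\|V\|_F+g^2\|V\|).\tag{A.5}$$

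*Proof.* In (2.1) we may replace $\hat\Sigma$ by $\Sigma'\succ0$. The objective is then strictly convex with compact sublevel sets, so it has a unique minimizer. The first-order condition is $\mathcal P\Xi=0$.

Put $T=(I+A)^{1/2}$ and $K=T\Sigma^{1/2}\hat\Theta\Sigma^{1/2}T$. Then
$$\Sigma^{1/2}R\Sigma^{1/2}=T^{-1}(K-I+A^2)T^{-1},\qquad\Theta^{1/2}\Xi\Theta^{1/2}=T(K^{-1}-I)T.\tag{A.6}$$
Since $R\in\mathcal S_G$, we have $\langle R,\Xi\rangle=0$. By (A.6), this reads
$$\psi:=\operatorname{tr}(K+K^{-1}-2I)=\operatorname{tr}\{A^2(K^{-1}-I)\}.\tag{A.7}$$

For $x>0$ let $\phi(x)=2(x-1)/(x+1)$. Then
$$x-1=\phi(x)+\frac{(x-1)^2}{x+1},\qquad\frac1x-1=-\phi(x)+\frac{(x-1)^2}{x(x+1)},\qquad\phi(x)^2\le x+\frac1x-2 .$$
Applying these relations to the eigenvalues of $K$ gives
$$K-I=D+D_+,\qquad K^{-1}-I=-D+D_-,$$
where $\|D\|_F^2\le\psi$, $D_\pm\succeq0$ and $\operatorname{tr}D_++\operatorname{tr}D_-=\psi$. Substitution in (A.7) yields $\psi\le g\sqrt\psi+\psi/4$. Therefore
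$$\|D\|_F\le\tfrac43g,\qquad\|D_\pm\|_*\le\tfrac{16}9g^2 .$$
Together with (A.6), this proves (A.3) and (A.4).

Adding the two identities in (A.6) gives
$$\begin{aligned}\Sigma^{1/2}(R+\Theta\Xi\Theta-L\Sigma L)\Sigma^{1/2}={}&-A^3(I+A)^{-1}+(T^{-1}DT^{-1}-TDT)\\&+(T^{-1}D_+T^{-1}+TD_-T).\end{aligned}$$
Since $\|T^{\pm1}-I\|\le\|A\|$, the first two terms have Frobenius norm at most $C\|A\|g$. The third has nuclear norm at most $Cg^2$. This proves (A.5). □

*Proof of Theorem* 3.1. Existence and the first two bounds follow from Lemmas A.1 and A.2 and from (A.2). The left side of the third bound equals $\langle\Sigma,R+\Theta\Xi\Theta\rangle$. By (A.5) it is at most $C(\delta p+\sqrt{\delta p}\,\xi+\xi^2)\le C\delta p$. □

*Proof of Proposition* 3.6. Work on the event (A.2). For $\Omega\in\mathcal S_G$ put $K_\Omega=T\Sigma^{1/2}\Omega\Sigma^{1/2}T$. Up to an additive constant, the objective is $\operatorname{tr}f(K_\Omega)$ with $f(x)=x-1-\log x$.

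The point $\Theta+L$ is feasible and $K_{\Theta+L}=I-A^2$, so the minimum is at most $g^2$. On the feasible set $\|K_\Omega\|\le C$, so $\operatorname{tr}f(K_\Omega)\ge c\|K_\Omega-I\|_F^2$. It follows that $\|K_{\check\Theta}-K_{\Theta+L}\|_F\le Cg\le C\sqrt\delta\|L\|_F$, which gives the claim. □

We turn to the lower bounds. For a reference matrix $\Theta_0\in\mathcal S_G$ satisfying (C.1), let $\mu_G(V)$ be the value of $\mathrm E\langle V,L\Sigma L\rangle$ when $\Theta=\Theta_0$.

**Lemma A.3.** *Suppose $\delta\le c$, $0<\rho\le c$ and $\|\Theta-\Theta_0\|\le\rho$. Let $V$ be a fixed symmetric matrix. With probability at least $1-C\rho^{-2}(1/n+1/p)$, the bounds* (A.2) *hold and*
$$|\langle V,R\rangle+\langle\Theta_0V\Theta_0,\Xi\rangle-\mu_G(V)|\le C\xi\{(\sqrt\delta+\rho)\|V\|_F+\xi\|V\|\}.$$

*Proof.* Assume $\|V\|_F=1$, so that $\|V\|_*\le\sqrt p$. The matrix $\Theta V\Theta-\Theta_0V\Theta_0$ has Frobenius norm at most $C\rho$ and operator norm at most $C\rho\|V\|$. By (A.4) and (A.5), the asserted inequality holds on the event (A.2) with $\langle V,L\Sigma L\rangle$ in place of $\mu_G(V)$. It remains to control the variance and the mean of this quadratic form.

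Write $L=n^{-1}\sum_i\zeta_i$, where the $\zeta_i$ are independent, identically distributed and centred, with covariance $2\Gamma^{-1}$. For a unit vector $y$,
$$\mathrm E\|\zeta_1y\|_2^2\le C\sum_j\|y_{S_j}\|_2^2\le Cd.\tag{A.8}$$
Each coordinate of $\zeta_1y$ is a centred Gaussian quadratic form, so its fourth moment is at most $15$ times its squared variance. Minkowski's inequality then gives $(\mathrm E\|\zeta_1y\|_2^4)^{1/2}\le Cd$.

Let $f_{ii'}=\operatorname{tr}(V\zeta_i\Sigma\zeta_{i'})$. Then $f_{ii'}=f_{i'i}$, and the variables $f_{ii'}$ with $i\le i'$ are uncorrelated. The spectral decomposition of $V$ gives $\mathrm Ef_{11}^2\le Cd^2\|V\|_*^2\le Cd^2p$. Conditioning on $\zeta_1$ gives $\mathrm Ef_{12}^2\le C\,\mathrm E\|\zeta_1V\|_F^2\le Cd$. Hence
$$\operatorname{Var}\langle V,L\Sigma L\rangle\le C\Big(\frac{d^2p}{n^3}+\frac d{n^2}\Big)\le C\xi^2\Big(\frac1n+\frac1p\Big).$$
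By Chebyshev's inequality, the form is within $\rho\xi$ of its mean with the stated probability.

For a unit vector $y$, the number $y^{\rm T}\mathrm E(L\Sigma L)y$ is the trace of a product of two positive semidefinite operators on $\mathcal S_G$. One is $2\Gamma^{-1}/n$, and the other represents the form $M\mapsto\|\Sigma^{1/2}My\|_2^2$. Replacing $\Theta_0$ by $\Theta$ changes each of them by a factor $1+O(\rho)$ in the semidefinite order. By (A.8), the matrix $\mathrm E(L\Sigma L)$ therefore changes by at most $C\rho d/n$ in operator norm. Thus
$$|\mathrm E\langle V,L\Sigma L\rangle-\mu_G(V)|\le C\rho\,(d/n)\|V\|_*\le C\rho\xi .\qquad\square$$

The next two lemmas and the proof of Proposition 4.1 concern the construction of Section 4, and their constants may depend on $k$. Let $\bar B_\ell$ be the symmetric matrix whose block with left rows and right columns in layer $\ell$ is $B_\ell$, and which vanishes outside this block and its transpose. For $1\le\ell\le h$, it is supported on deleted pairs, so it is orthogonal to $\mathcal S_{G^+}$ and $\mathcal S_{G^-}$.

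**Lemma A.4.** *There are numbers $x_0,\dots,x_h$ with $x_h=1$, $|x_\ell|\le C$ for $\ell\ge1$, and $|x_0|\le C/a_1$, such that $B=\sum_{\ell=0}^hx_\ell\bar B_\ell$ satisfies $\Theta_0B\Theta_0\in\mathcal S_{G^-}$.*

*Proof.* Set $x_{h+1}=0$ and $x_h=1$. Solve
$$x_\ell+\varepsilon^2(a_\ell x_{\ell-1}+a_{\ell+1}x_{\ell+1})=0,\qquad\ell=h,\dots,1,\tag{A.9}$$
successively for $x_{\ell-1}$. The bounds follow because $1/2\le a_\ell\le1$ for $\ell\ge2$.

Consider a nonzero entry of $B$. Its two endpoints and all their neighbours in the support of $W$ lie in one bag. For an entry of layer $3t$ with label $w$, this is the bag of $w$. For an entry of layer $3t-2$ or $3t-1$, both labels have the form $(w,\cdot)$ with the same $w$, and it is the bag of that $w$. Hence $\Theta_0B\Theta_0$ vanishes on pairs that share no bag.

It remains to check the deleted pairs. Let $\Pi_\ell$ set to zero the entries outside the support of $B_\ell$. Applying (4.1) to each row of the table gives, for $1\le\ell\le h$,
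$$\Pi_\ell(P_\ell B_{\ell-1}Q_\ell^{\rm T})=a_\ell B_\ell,\qquad\Pi_{\ell-1}(P_\ell^{\rm T}B_\ell Q_\ell)=a_\ell B_{\ell-1}.$$
Within layers $0,\dots,h$, the matrix $\Theta_0$ has no entries between left and right nodes. The left–right block of $\Theta_0B\Theta_0$ in layer $\ell$ is therefore
$$x_\ell B_\ell+\varepsilon^2x_{\ell-1}P_\ell B_{\ell-1}Q_\ell^{\rm T}+\varepsilon^2x_{\ell+1}P_{\ell+1}^{\rm T}B_{\ell+1}Q_{\ell+1}.$$
Its image under $\Pi_\ell$ is zero by (A.9). □

**Lemma A.5.** *Let $V$ be symmetric, vanish in the rows of the auxiliary nodes, and have the same principal submatrix on layer $h$ as $\bar B_h$. Then $|\mu_G(V)|\ge\varepsilon^2\xi_0/2$ for at least one $G\in\{G^-,G^+\}$.*

*Proof.* In this proof $\Sigma=\Theta_0^{-1}$. Let $\{M_i\}$ be an orthonormal basis of $\mathcal S_G$ for the inner product $\operatorname{tr}(\Sigma M\Sigma M')$. Then $L=-\sum_i\langle M_i,\hat\Sigma-\Sigma\rangle M_i$, and the coefficients are uncorrelated with variance $2/n$. Hence
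$$\mathrm E(L\Sigma L)=\frac2n\sum_iM_i\Sigma M_i .$$

Let $J$ be the set of $2m$ nodes of layer $h$ belonging to one group. Let $y$ run through a $\Sigma$-orthonormal basis of the vectors supported on $J$, so that $\sum_yyy^{\rm T}$ is $(\Sigma_{JJ})^{-1}$ padded with zeros. Let $z$ run through the coordinate vectors of the $m$ auxiliary nodes of that group.

The auxiliary variables are independent standard normals, independent of all the others. The matrices $M=(zy^{\rm T}+yz^{\rm T})/\sqrt2$, taken over all groups, therefore extend an orthonormal basis of $\mathcal S_{G^-}$ to one of $\mathcal S_{G^+}$. They satisfy $M\Sigma M=(zz^{\rm T}+yy^{\rm T})/2$. It follows that
$$\mu_{G^+}(V)-\mu_{G^-}(V)=\frac mn\sum_J\langle V_{JJ},(\Sigma_{JJ})^{-1}\rangle .$$

Since $W_{JJ}=0$, the Schur complement formula gives
$$(\Sigma_{JJ})^{-1}=I-\varepsilon^2W_{JJ^c}(I+\varepsilon W_{J^cJ^c})^{-1}W_{J^cJ}=I-\varepsilon^2(W^2)_{JJ}+O(\varepsilon^3)$$
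in operator norm, with an absolute constant in the error term. The two nodes of a deleted pair in layer $h$ have exactly one common neighbour in the support of $W$, namely the node of layer $3k$ with their label. The corresponding entry of $W^2$ is $1$, so that of $(\Sigma_{JJ})^{-1}$ is at most $-\varepsilon^2/2$ for small $\varepsilon$.

There are $N$ such pairs, and each appears twice in $V$ with weight $N^{-1/2}$. Thus $\mu_{G^+}(V)-\mu_{G^-}(V)\le-\varepsilon^2\xi_0$, which proves the lemma. □

*Proof of Proposition* 4.1. The construction has between $N$ and $16N$ nodes, with $m\le N\le m^k$, and degrees at most $16m$. Hence $\delta\le Cm/n$ and $\xi\le C\xi_0$. Let $\rho\le(1-1/\kappa)/2$ be the radius of the ball, so that (C.1) holds on it. For fixed $\rho$, the event in Lemma A.3 has probability at least $1-C/m$.

(a) Take $r=m/2$ and $V=B$. Then $|x_0|\le C$ and $\|V\|_F\le C$. Choose $G$ by Lemma A.5. Since $R\in\mathcal S_G$, we have $\langle B,R\rangle=2x_0R_e$. By Lemma A.4, $\langle\Theta_0B\Theta_0,\Xi\rangle=0$. Lemma A.3 now gives
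$$|2x_0R_e-\mu_G(B)|\le C\xi_0(\sqrt{m/n}+\rho+\xi_0).$$
When $m/n$, $\rho$ and $\xi_0$ are small enough, the right side is at most $|\mu_G(B)|/2$. Then $R_e$ has the sign of $x_0\mu_G(B)$, and $|R_e|\ge c\xi_0$.

(b) For now let $r$ be arbitrary; none of the constants below depends on it. Let $u$ and $u'$ be the unit vectors that are positive and constant on the left and right nodes of layer $1$, respectively, and zero elsewhere. Put
$$B^\sharp=x_0\bar B_0+x_1a_1(uu'^{\rm T}+u'u^{\rm T}),\qquad V=B-B^\sharp .$$
We have $B_1=a_1v_1v_1^{\rm T}+U_1/\sqrt m$, and $\|B_\ell\|\le m^{-1/2}$ for $\ell\ge2$. Therefore
$$\|V\|_F\le C,\qquad\|V\|\le C/\sqrt m .$$
Since $h\ge2$, Lemma A.5 applies to $V$, and we choose $G$ accordingly. When $m/n$, $\rho$ and $\xi_0/\sqrt m$ are small enough, Lemma A.3 gives
$$|\langle V,R\rangle|+|\langle\Theta_0V\Theta_0,\Xi\rangle|\ge\varepsilon^2\xi_0/4.\tag{A.10}$$

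Because $R$ vanishes on deleted pairs, $\langle V,R\rangle=-2x_1a_1u^{\rm T}Ru'$. The first term in (A.10) is thus at most $Ca_1\|R\|$.

By Lemma A.4, the second term equals $|\langle\Theta_0B^\sharp\Theta_0,\Xi\rangle|$. The matrix $\Theta_0B^\sharp\Theta_0$ has nuclear norm at most $C/a_1$ and is supported on layers $0$, $1$ and $2$. The left nodes of these layers form a clique of $G$, and so do the right nodes. On each clique, $\hat\Theta^{-1}$ agrees with $\Sigma'$. A positive semidefinite matrix partitioned into $2\times 2$ blocks has norm at most the sum of the norms of its diagonal blocks. Hence the principal submatrix of $\Xi$ on these layers has norm at most $3\|\Sigma'\|\le C$, and the second term is at most $C/a_1$.

We have shown that, for some constant $C_1\ge1$,
$$a_1\|R\|+\frac1{a_1}\ge\frac{2\xi_0}{C_1},\qquad a_1=\sqrt{r/m}.$$
Take $r=\lceil C_1^2m/\xi_0^2\rceil$. If $2C_1\le\xi_0\le\sqrt m$, then $r\le m/2$ and $C_1/\xi_0\le a_1\le\sqrt2C_1/\xi_0$. It follows that $\|R\|\ge\xi_0^2/(\sqrt2C_1^2)$. □

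*Proof of Theorem* 3.2. Let $\bar\xi=d\sqrt p/n$, which is of the same order as $\xi$ under (C.3). Let $k_0=\lceil1/\alpha\rceil+1$. Given a target $0<\tau\le\bar\xi$, put
$$d'=\min\{d,(n\tau)^{2/3}\},\qquad p'=(n\tau/d')^2 .$$
Then $d'\le p'\le\min(p,d'^{\,k_0})$ and $d'\sqrt{p'}/n=\tau$. In both applications below, $d'\ge cd^{2/3}$ is large.

Let $m$ be the largest even integer not exceeding $d'/16$. Let $b$ be the largest even integer not exceeding $\min\{m,(p'/(16m))^{1/(k_0-1)}\}$. Take $k=k_0$ if $b\ge2$. Otherwise take $k=1$, in which case $b$ plays no role. In either case $cp'\le N\le p'/16$. The construction thus has at most $p'$ nodes and degrees at most $d$, and $c\tau\le\xi_0\le\tau$.

We may add isolated nodes and take disjoint copies, because $\hat\Theta$, $L$ and $R$ decompose over connected components. The MLE on the whole graph exists with probability at least $1-1/p$ by Theorem 3.1.

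(a) Take $\tau=\min(\bar\xi,c_1)$, where $c_1$ is small enough for Proposition 4.1(a). Add isolated nodes to reach dimension $p$. Since $m\ge cd^{2/3}$, the claim follows.

(b) Let $C_2$ be a large constant. If $\bar\xi\le C_2$, the claim follows from (a), since $\|R\|_F\ge\|R\|\ge|R_e|$. Otherwise take $\tau=\min(\bar\xi,c_2\sqrt d)\asymp\xi_*$ with $c_2$ small. As $n/d$ is large, $d'=d$, and Proposition 4.1(b) applies.

Use $\lfloor p/p'\rfloor\ge\bar\xi^2/(2\tau^2)$ disjoint copies, and fill up with isolated nodes. By Markov's inequality, with probability at least $1-C/m$, at least half of the copies have a remainder of norm at least $c\tau^2$. Hence $\|R\|\ge c\tau^2$ and $\|R\|_F\ge c\bar\xi\tau$, as required.

For the last assertion, let $s=c_3/\sqrt d$. On each edge where the entry of $\Theta_0$ has absolute value below $s/2$, add $s$ times an independent random sign, symmetrically. Every edge then has absolute value at least $s/2$. By (A.1) and Jensen's inequality, the perturbation has expected norm at most $Cs(\sqrt d+\sqrt{\log p})\le Cc_3$. For small $c_3$, some choice of signs therefore lies in the ball. □

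*Proof of Theorem* 3.3. The upper bounds follow from Theorem 3.1, using $\|L\|_F\le\sqrt p\|L\|$ and $\xi\le\sqrt{\delta p}$.

For the lower bounds, note that $n\ge C\sqrt{dp}$ gives $\xi_*=\xi$. Theorem 3.2(b) and the triangle inequality yield
$$\mathcal E_{\rm op}\ge c(\xi+\xi^2)-C\sqrt\delta,\qquad\mathcal E_F\ge c\xi^2-C\sqrt{\delta p}.$$
It therefore suffices to show that $\mathcal E_{\rm op}\ge c\sqrt\delta$ and $\mathcal E_F\ge c\sqrt{\delta p}$.

Take a model consisting of $\lfloor p/d\rfloor$ disjoint cliques of size $d$ and isolated nodes. On each clique the MLE is the inverse sample covariance matrix. By standard Wishart bounds, its squared Frobenius error is at least $cd^2/n$ with probability close to one. Hence $\|\hat\Theta-\Theta\|_F\ge c\sqrt{dp/n}$ with probability above $1/2$. The operator norm is at least $p^{-1/2}$ times this. □

*Proof of Corollary* 3.4. The variable $L_e$ is an average of $n$ independent, identically distributed, centred Gaussian quadratic forms, each with variance of order one and bounded kurtosis. It is therefore asymptotically normal, with $\operatorname{Var}L_e\asymp1/n$. Sufficiency in (i)–(iii) now follows from Theorem 3.1.

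If the condition in (i) fails, then $\min(\xi,1)$ stays bounded away from zero along a subsequence, and Theorem 3.2(a) gives an inconsistent entry. If the condition in (ii) fails, the same is true of $\sqrt n\min(\xi,1)$. The standardized error is then an asymptotically standard normal variable plus a term that has a fixed sign and is bounded away from zero, so it cannot tend to $\mathcal N(0,1)$.

For (iii), put $\omega=dp^{1/3}/n$. Since $d\ge p^{1/3}$,
$$\frac{\xi\xi_*}{\sqrt{dp/n}}\asymp\min\Big(\omega^{3/2},\frac d{\sqrt n}\Big)\ge\min(\omega^{3/2},\omega^{1/2}).$$
If $\omega$ is unbounded, Theorem 3.2(b) and Lemma A.1 show that $\mathcal E_F/\sqrt{dp/n}$ is unbounded. □

*Proof of Corollary* 3.5. Apply Theorem 3.2(b) with $d=p$, choosing $\Theta$ with all edges of size at least $c/\sqrt p$. Then $\xi_*=\xi\asymp p^{3/2}/n\to\infty$, while $\|L\|\to0$ in probability. Hence $\|\hat\Theta-\Theta\|\ge cp^3/n^2$ with probability tending to one.

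Standard Wishart bounds give $\|\hat\Sigma^{-1}-\Theta\|\le C\sqrt{p/n}$, and so $\|\hat\Sigma^{-1}-\Theta\|_F\le Cp/\sqrt n$. The comparison of Frobenius errors follows.

Finally, for a pair of nodes $J$, the matrix $n\{(\hat\Sigma^{-1})_{JJ}\}^{-1}$ is Wishart with $n-p+2$ degrees of freedom and scale $(\Theta_{JJ})^{-1}$. A union bound over pairs gives
$$\max_{j\ne j'}\Big|\frac{n-p+2}{n}(\hat\Sigma^{-1})_{jj'}-\theta_{jj'}\Big|\le C\sqrt{\frac{\log p}n}=o(p^{-1/2})$$
with probability tending to one. Thresholding at a sufficiently large multiple of $\sqrt{\log p/n}$ therefore recovers $G$ exactly. □
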